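\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\begin{document}

\title{Bias estimation in sensor networks with unknown regular responses and any fraction of heterogeneous biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies networks in which $n$ sensors take $m$ noisy measurements of their neighbors through unknown, possibly nonlinear, responses, and an arbitrary subset of the measurements is biased. We assume bounded true values, symmetric noise, and a regularity condition that covers Lipschitz responses to finite-dimensional states within a bounded sensing radius. The biases are heterogeneous: an adversary selects their locations and centers, but they keep a random spread larger than the noise. We give a recursive estimator that, for each measurement, either estimates the bias or discards the measurement. On every graph, the expected number of wrong estimates plus discarded unbiased measurements is $O(m(\Gamma^2n/m)^{1/4}+m\sqrt\delta)$. Here $\Gamma$ is the complexity of the responses and $\delta$ bounds the departure from exact regularity and perfect heterogeneity. The fraction of biased measurements is unrestricted. Under the planted clique hypothesis, no polynomial-time estimator improves the exponent $1/4$. On the same hard instances, the optimal exponent without computational limits is $1/3$.
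\end{abstract}

\section{Introduction}

Networks of sensors rely on redundancy to correct faulty measurements. When the faults are arbitrary, redundancy helps only as long as the correct measurements are in the majority \cite{Fawzi}. Shi, De Persis, Tesi and Monshizadeh \cite{Shi} observed that this limit disappears when the faults disagree with one another. For noise-free relative measurements $x_j-x_i+w_i$ on a connected bipartite graph, they proved that two unbiased sensors suffice if the nonzero biases have distinct absolute values. They also noted that $\ell_1$ minimization can fail in this regime. Their paper ends with two questions, on the effect of noise and on range and angle measurements.

In this paper, we ask whether heterogeneity is sufficient in general. Can a network remove a large majority of heterogeneous biases efficiently when its measurements are noisy and nonlinear, its graph is arbitrary, and its sensors have never been calibrated?

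Several lines of work are related to this question. Synchronization methods tolerate a majority of uniformly distributed outliers placed at random on complete or random graphs \cite{Singer,WangSinger,LermanShi}. Adversarial placement is studied for unique games in \cite{KMM}. These results use a known group or permutation structure. Robust range-based localization \cite{Ekambaram,Soares} likewise starts from a known measurement model. For low-rank matrices, dense errors can be removed when they have random signs or symmetric distributions \cite{Ganesh,dOrsi}. This excludes one-sided errors, such as the positive biases of obstructed range measurements.

Arbitrary graphs can be handled by online matrix prediction \cite{HKS,Christiano,Awasthi}, which fits the readings almost as well as the best matrix of low complexity. A good fit does not certify an estimate, however. Where the adversary has left few unbiased measurements, the fit may be wrong, and no reading reveals it. Prediction with abstention \cite{Partial,Goel} addresses unreliable extrapolation, but assumes that the observed values are correct, at least on average.

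{\it Our contribution.} We give a positive answer for all but a small fraction of the measurements. We assume bounded true values, symmetric noise, regular responses and randomly spread biases, as defined in Section~\ref{sec:problem}. Theorem~\ref{thm:main} gives an explicit estimator that works on every graph and for every set of biased measurements, even one selected adaptively. It may discard measurements, but it rarely discards an unbiased one and rarely returns a wrong estimate. Its running time is polynomial in the size of the network and in the ratio of the measurement range to the resolution.

For example, suppose that each sensor has its own unknown Lipschitz response within a bounded radius. Then a constant number of measurements per sensor reduces both kinds of error to an expected fraction $\epsilon$, provided that the biases have a Gaussian spread of order $\sqrt{\log(2/\epsilon)}$ times the noise level. If in addition the unbiased measurements occur at random with a rate much larger than $\epsilon$, almost every bias is estimated correctly. The estimator never localizes the sensors, and we make no claim about recovering their states.

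We then show that the bound is sharp. Its term in the heterogeneity parameter is optimal for all estimators (Theorem~\ref{thm:stat}). Its exponent $1/4$ in the number of measurements per sensor is optimal for polynomial-time estimators under the planted clique hypothesis (Theorem~\ref{thm:comp}). On the hard instances, unrestricted estimators have the optimal exponent $1/3$.

The proofs use several known ideas. The log-determinant potential comes from \cite{Christiano}. Giving extra weight to hypotheses that have been overruled is a device from learning with one-sided feedback \cite{Apple,Chase}. The reduction uses the Gaussianization of \cite{MaWu,BBH} and the reflections of \cite{BBH}. The new step is to combine such an update with high-frequency phases of the readings, on which heterogeneous biases average out. This turns a guarantee about fitting the readings into one about the unobserved true values.

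Section~\ref{sec:pre} collects notation and background, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:upper} presents the estimator. Section~\ref{sec:lower} proves the limits.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\ii$ for the imaginary unit, $\bar g$ for the conjugate of $g$, and $|u|$ for the Euclidean norm. The product $\langle u,v\rangle$ is linear in $u$. For matrices, $\|\cdot\|$ is the spectral norm and $\circ$ is the entrywise product. The letters $c,C$ denote positive absolute constants, and $f\asymp g$ means $cg\le f\le Cg$.

\subsection{Graph-theoretic notions}
The sensing graph is a directed graph $G=(V,E)$ with $V=\{1,\dots,n\}$. A link $(i,j)\in E$ means that sensor $i$ can observe its neighbor $j$. No connectivity is assumed. A set of links is identified with its $0$--$1$ matrix.

\subsection{Random graphs and matrices}
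The following two statements are used only in Section~\ref{sec:hard}. The first is a standard conjecture; see, e.g., \cite{BBH}. We use the version with a binomial clique size.

\begin{hypothesis}[Planted clique]\label{hyp:pc}
Fix $\gamma\in(0,1/2)$. Consider a uniformly random graph on $M$ nodes. Consider also such a graph with a clique added on a set that contains each node independently with probability $M^{-1/2-\gamma}$. No randomized polynomial-time test distinguishes the two with error probabilities tending to zero.
\end{hypothesis}

\begin{lemma}\label{lem:tropp}
{\rm \cite[Theorem 1.5]{Tropp}} Let $W$ be an $N\times N$ matrix of independent standard Gaussian entries. Let $F$ be a fixed $0$--$1$ matrix with at most $R$ ones in each row and column. Then $\Pr(\|F\circ W\|\ge s)\le 2Ne^{-s^2/(2R)}$.
\end{lemma}

\section{Problem formulation -- heterogeneous biases and unknown responses}\label{sec:problem}

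Each link has an unknown true value $y_{ij}\in[-B,B]$. We call $y=(y_{ij})$ the \emph{response} of the network. At time $t=1,\dots,m$ a link $(i_t,j_t)\in E$ is measured, with repetitions allowed, and the reading is
\begin{equation}
z_t=y_t+w_t,\qquad y_t:=y_{i_tj_t}.
\end{equation}
Each measurement has a hidden status, \emph{unbiased} or \emph{biased}. The response, the links and the statuses may be random. The links and statuses may also depend on earlier readings. We let $(\calF_t)$ be a filtration such that $\calF_t$ determines $y$, the links and statuses up to time $t$, and $z_1,\dots,z_{t-1}$.

We fix a resolution $\ell>0$ and enlarge $B$ so that $K=4B/\ell$ is a positive integer. Throughout the paper, \emph{the error $w_t$ of an unbiased measurement is, given $\calF_t$, symmetric about zero with variance at most $\sigma^2$, where $4\pi\sigma\le\ell$.} Define
\begin{gather*}
\Omega=\Big\{\frac{2\pi k}{K\ell}: k=K+1,\dots,2K\Big\}\subset\Big(\frac{2\pi}{\ell},\frac{4\pi}{\ell}\Big],\\
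\phi_t(\omega)=\Ex[e^{\ii\omega w_t}\mid\calF_t].
\end{gather*}
By symmetry and $\cos x\ge1-x^2/2$,
\begin{equation}\label{eq:clean}
\phi_t(\omega)\in[1/2,1]\quad\text{for $t$ unbiased and }\omega\in\Omega.
\end{equation}

In \cite{Shi}, heterogeneity means that the nonzero biases are distinct. That notion is too weak when each link has its own bias, since distinct biases of the form $b_j-b_i$ imitate a change of the states. We use a probabilistic counterpart.

\begin{definition}[Heterogeneous biases]\label{def:het}
The biases are $\delta$-heterogeneous if
\begin{equation}\label{eq:het}
\Ex\sum_{t\ \mathrm{biased}}\frac1K\sum_{\omega\in\Omega}|\phi_t(\omega)|\le\delta m.
\end{equation}
\end{definition}

The response must also have some structure, as otherwise different links carry no information on each other. We use an approximate bound on the max-norm of its phases.

\begin{definition}[Regular response]\label{def:reg}
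Let $\Gamma\ge1$. The response is $(\Gamma,\delta)$-regular if for every $\omega\in\Omega$ there are complex vectors $u_i,v_i$, $i\in V$, of any common dimension, with $|u_i|^2,|v_i|^2\le\Gamma$ and
\[
|\langle u_i,v_j\rangle-e^{\ii\omega y_{ij}}|\le\delta\quad\text{for all }(i,j)\in E.
\]
\end{definition}

An estimator sees the links and the readings. For each $t$ it either \emph{discards} the measurement or returns a value $\hat y_t$, and hence the bias estimate $\hat w_t=z_t-\hat y_t$. The estimate is \emph{wrong} if $|\hat w_t-w_t|>\ell$. The \emph{loss} $\calL$ is the number of wrong estimates plus the number of discarded unbiased measurements. Discarding a biased measurement must be free: if all the measurements of a sensor are biased, its true values cannot be determined.

\smallskip
{\it Problem formulation.} Given only $n,m,B,\ell,\Gamma$ and $\delta$, design an efficient estimator with $\Ex\calL\ll m$, and determine the smallest achievable loss.
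\smallskip

The next two lemmas show what the definitions cover.

\begin{lemma}\label{lem:het}
The biases are $\delta$-heterogeneous in each of the following cases.
\begin{enumerate}[(i)]
\item Each bias is $w_t=b_t+\Delta\xi_t$, where $b_t$ is arbitrary and $\xi_t$ is standard Gaussian and independent of $(\calF_t,b_t)$. Here $\delta=e^{-2\pi^2\Delta^2/\ell^2}$.
\item Each biased reading lies in $[-2B,2B]$ and, given $\calF_t$, falls in any interval of length $\ell$ with probability at most $\alpha$. Here $\delta=5\sqrt\alpha$.
\end{enumerate}
If at most $k$ biased measurements violate these conditions, it suffices to add $k/m$ to $\delta$.
\end{lemma}

\emph{Proof.} (i) We have $|\phi_t(\omega)|\le e^{-\omega^2\Delta^2/2}$ and $\omega>2\pi/\ell$.

(ii) Condition on $\calF_t$. Let $\vartheta=2\pi z_t/(K\ell)\in[-\pi,\pi]$ and let $\vartheta'$ be an independent copy. Each arc of length $2\pi/K$ has probability at most $2\alpha$. The Fej\'er kernel $f(x)=\sum_{|k|\le4K}(1-\frac{|k|}{4K})e^{\ii kx}$ is at most $\min\{4K,\pi^2/(4Kx^2)\}$ on $[-\pi,\pi]$. Summing over arcs,
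\begin{align*}
\sum_{\omega\in\Omega}|\phi_t(\omega)|^2&\le\Ex f(\vartheta-\vartheta')\\
&\le4\alpha K\Big(4+\sum_{j\ge1}\frac1{16j^2}\Big)\le25\alpha K.
\end{align*}
The Cauchy--Schwarz inequality gives (ii). The last claim follows from $|\phi_t|\le1$. \qedp

\begin{lemma}\label{lem:reg}
\begin{enumerate}[(i)]
\item A response $y_{ij}=a_i+b_j$ is $(1,0)$-regular.
\item Let the states $x_i\in\R^d$ satisfy $|x_i-x_j|\le\rho$ on every link. Let $y_{ij}=h_i(x_j)+b_j$, where each $h_i$ is $\lambda$-Lipschitz on the states of the neighbors of $i$. For every $\delta>0$, the response is $(\Gamma,\delta)$-regular with
\[
\Gamma^2=\big(2+8\pi\sqrt d\,\lambda\rho/(\delta\ell)\big)^d.
\]
\end{enumerate}
\end{lemma}

\emph{Proof.} (i) Take $u_i=e^{\ii\omega a_i}$ and $v_j=e^{-\ii\omega b_j}$.

(ii) Partition $\R^d$ into cubes of side $\delta\ell/(4\pi\lambda\sqrt d)$, and use one coordinate per occupied cube. A ball of radius $\rho$ meets at most $\Gamma^2$ cubes. For each cube that contains neighbors of $i$, select one of them, say $k$, and set that coordinate of $u_i$ to $\Gamma^{-1/2}e^{\ii\omega h_i(x_k)}$. Set the coordinate of $v_j$ at the cube of $x_j$ to $\Gamma^{1/2}e^{-\ii\omega b_j}$. All other coordinates are zero. The norm bounds hold, and $\omega|h_i(x_k)-h_i(x_j)|\le\delta$ for two neighbors in the same cube. \qedp

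Case (i) contains the measurements $x_j-x_i+w_i$ of \cite{Shi}. A constant offset of a sensor is thus treated here as part of its response, and all sensors may have one. The biases that we estimate come on top of these offsets.

\section{Arbitrary graphs}\label{sec:upper}

\subsection{Condition for correct bias estimation}

\begin{theorem}\label{thm:main}
Consider any graph and any set of biased measurements in the model of Section~\ref{sec:problem}. If the response is $(\Gamma,\delta)$-regular and the biases are $\delta$-heterogeneous, then the deterministic estimator of Section~\ref{sec:alg} satisfies
\begin{equation}\label{eq:main}
\Ex\calL\le144\,\theta m,\qquad \theta:=\big(6\Gamma\sqrt{n/m}+3\delta\big)^{1/2}.
\end{equation}
It uses $O(Kn^2+K^2)$ arithmetic operations per measurement. It computes $\hat y_t$, or decides to discard, before it sees $z_t$.
\end{theorem}

Theorem~\ref{thm:main} does not limit the number of discarded biased measurements. Such a limit holds when the adversary lacks full control of the statuses.

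\begin{corollary}\label{cor:all}
In Theorem~\ref{thm:main}, suppose also that each measurement is unbiased with probability at least $q>0$, given its link and all earlier links and readings. Then the expected number of measurements without a correct estimate is at most $144\,\theta m/q$.
\end{corollary}

\emph{Proof.} The decision to discard is a function of the conditioning variables. Hence the expected number of discarded unbiased measurements is at least $q$ times the expected number of all discarded ones. \qedp

\subsection{Recursive bias estimation}\label{sec:alg}

If $\theta\ge1$, discarding everything satisfies \eqref{eq:main}. We therefore assume $\theta<1$, so that $\eta:=\sqrt{n/m}<1/4$.

The estimator runs one filter for each $\omega\in\Omega$. A filter stores a Hermitian $2n\times2n$ matrix $P$, initially the identity. At time $t$, with $i=i_t$ and $j=n+j_t$, it executes the following steps.

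\begin{enumerate}
\item For $k=i$ and then $k=j$, add $\max\{0,1-1/(P^{-1})_{kk}\}$ to $P_{kk}$.
\item Compute the forecast $r_t=2\Gamma(P^{-1})_{ij}$.
\item If $|r_t|\ge1-\theta$, the filter is \emph{active}: it outputs $a_t=r_t/|r_t|$ and sets $g_t=-\theta a_t$. Otherwise it is \emph{silent}: it outputs $a_t=0$, then reads $z_t$ and sets $g_t=e^{\ii\omega z_t}$.
\item Subtract $\eta g_t$ from $P_{ij}$ and $\eta\bar g_t$ from $P_{ji}$.
\end{enumerate}

The outputs form a vector $\mathbf a_t\in\mathbb C^\Omega$. Let $\mathbf A(x)=(e^{\ii\omega x})_{\omega\in\Omega}$ and $\|\mathbf a\|_\Omega=|\mathbf a|/\sqrt K$. The estimator returns the smallest multiple $\hat y_t\in[-B,B]$ of $\ell/40$ such that
\begin{equation}\label{eq:decode}
\|\mathbf a_t-\mathbf A(\hat y_t)\|_\Omega\le1/3.
\end{equation}
If there is none, it discards the measurement.

An active filter ignores the reading and moves \emph{against} its own forecast. Its confidence is therefore used up unless unbiased readings renew it. This is what limits wrong estimates in the parts of the network where every reading is biased.

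We first bound the regret of the forecasts. The lemma is an explicit recursive variant of the bound in \cite{Christiano}.

\begin{lemma}\label{lem:regret}
Fix $\omega\in\Omega$ and let $A_t=e^{\ii\omega y_t}$. For any $g_t$ with $|g_t|\le1$, Steps 1, 2 and 4 keep $P$ positive definite. If the response is $(\Gamma,\delta)$-regular, then
\begin{equation}\label{eq:regret}
\sum_t\re\big(\bar g_t(A_t-r_t)\big)\le6\Gamma\sqrt{nm}+\delta m.
\end{equation}
\end{lemma}

\emph{Proof.} Let $\Phi=\tr P-\log\det P$, which is initially $2n$.

Consider Step 1 and put $p=(P^{-1})_{kk}$. Adding $s\ge0$ to $P_{kk}$ changes this entry of the inverse to $p/(1+sp)$. Thus $d\Phi/ds=1-p/(1+sp)\le0$ for $0\le s\le1-1/p$. No diagonal entry of $P^{-1}$ increases. Hence Step 1 does not increase $\Phi$, and afterwards the $2\times2$ principal block $Y$ of $P^{-1}$ on $\{i,j\}$ has $\tr Y\le2$.

For Step 4, define
\[
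M=\eta\,Y^{1/2}\begin{bmatrix}0&g_t\\ \bar g_t&0\end{bmatrix}Y^{1/2}.
\]
Then $\|M\|\le2\eta\le1/2$, $\tr M^2\le\eta^2\tr Y^2\le4\eta^2$, and $\tr M=\eta\re(\bar g_tr_t)/\Gamma$. The new matrix is $P^{1/2}(I-\tilde M)P^{1/2}$, where $\tilde M$ is Hermitian with the same nonzero eigenvalues as $M$. It is therefore positive definite, and its trace is unchanged. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, the potential increases by at most $\tr M+\tr M^2$. Using also $\log x\le x/2$, the final matrix satisfies
\begin{equation}\label{eq:pot}
\tfrac12\tr P\le\Phi\le2n+\frac\eta\Gamma\sum_t\re(\bar g_tr_t)+4\eta^2m.
\end{equation}

Let $X$ be the Gram matrix of the vectors $u_1,\dots,u_n,v_1,\dots,v_n$ in Definition~\ref{def:reg}, and let $\tilde A_t=\langle u_{i_t},v_{j_t}\rangle$. The off-diagonal entries of $P$ come only from Step 4, so
\[
0\le\tr(PX)\le\Gamma\tr P-2\eta\sum_t\re(\bar g_t\tilde A_t).
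\]
Together with \eqref{eq:pot}, this gives
\[
\sum_t\re\big(\bar g_t(\tilde A_t-r_t)\big)\le\frac{2\Gamma n}\eta+4\Gamma\eta m=6\Gamma\sqrt{nm}.
\]
The bound $|\tilde A_t-A_t|\le\delta$ completes the proof. \qedp

Define the \emph{penalty} $s_t(\omega)$ to be $0$ if the filter is silent and the measurement is biased, and $|a_t-A_t|^2$ otherwise. In particular, silence on an unbiased measurement has penalty $1$. Let $s_t$ be the average of $s_t(\omega)$ over $\Omega$.

\begin{lemma}\label{lem:decode}
For any filters whose outputs are zero when silent and of unit modulus when active, the rule \eqref{eq:decode} gives $\calL\le36\sum_ts_t$.
\end{lemma}

\emph{Proof.} For $\ell\le|x|\le2B=K\ell/2$, summing a geometric series gives
\[
\Big|\frac1K\sum_{\omega\in\Omega}e^{\ii\omega x}\Big|\le\frac1{K|\sin(\pi x/(K\ell))|}\le\frac{\ell}{2|x|}\le\frac12.
\]
A wrong estimate therefore has $\|\mathbf A(\hat y_t)-\mathbf A(y_t)\|_\Omega\ge1$, and so $\|\mathbf a_t-\mathbf A(y_t)\|_\Omega^2\ge4/9$. By \eqref{eq:decode}, at most $K/9$ filters are silent. Hence $s_t\ge4/9-1/9=1/3$.

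Now let an unbiased measurement be discarded. The grid point $x$ nearest to $y_t$ satisfies $\|\mathbf A(x)-\mathbf A(y_t)\|_\Omega\le4\pi/80<1/6$ and violates \eqref{eq:decode}. Hence $s_t=\|\mathbf a_t-\mathbf A(y_t)\|_\Omega^2\ge1/36$. \qedp

\smallskip
\emph{Proof of Theorem~\ref{thm:main}.} Fix $\omega$, and let $D_t$ be the $t$th summand in \eqref{eq:regret}. Note that $A_t$, $r_t$ and $a_t$ are determined by $\calF_t$. If the filter is active, then
\[
D_t=\theta\big(|r_t|-\re(\bar a_tA_t)\big)\ge\tfrac\theta2|a_t-A_t|^2-\theta^2.
\]
If it is silent, then $|r_t|<1-\theta$ and
\[
\Ex[D_t\mid\calF_t]=\re\big(\overline{\phi_t(\omega)}\,(1-\bar A_tr_t)\big).
\]
This is at least $\theta/2$ for an unbiased measurement, by \eqref{eq:clean}. It is at least $-2|\phi_t(\omega)|$ for a biased one. In all cases,
\[
\Ex[D_t\mid\calF_t]\ge\tfrac\theta2s_t(\omega)-\theta^2-2|\phi_t(\omega)|\,\mathbf 1_{t\ \mathrm{biased}}.
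\]
We sum over $t$, average over $\omega$, and use \eqref{eq:het} and \eqref{eq:regret}:
\[
\frac\theta2\,\Ex\sum_ts_t\le6\Gamma\sqrt{nm}+3\delta m+\theta^2m=2\theta^2m.
\]
Lemma~\ref{lem:decode} now gives \eqref{eq:main}. Each change of $P$ has rank at most two, so $P^{-1}$ is updated in $O(n^2)$ operations. Testing \eqref{eq:decode} at all grid points takes $O(K^2)$ operations. \qedp

\begin{remark}
{\rm The computation can be localized when the graph and the measured links are fixed in advance. The random partition of \cite{MPX} cuts each link with probability at most $\epsilon$, and with high probability its clusters have radius $O(\epsilon^{-1}\log n)$. If the cut links are discarded, $P$ is block diagonal, so each cluster can run its own filters with the common parameters. The proofs above remain valid with fewer than $m$ steps. The bound \eqref{eq:main} increases by $\epsilon m$.} \qedp
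\end{remark}

\subsection{An example of use: uncalibrated range sensors}

Let the sensors have unknown positions $x_i\in\R^d$ and a sensing radius $\rho$. Suppose that $y_{ij}=f_i(|x_j-x_i|)+b_j$, where $f_i$ is an unknown $\lambda$-Lipschitz calibration curve and $b_j$ is an unknown transmission delay. This is a case of Lemma~\ref{lem:reg}(ii). So is each component of a bearing vector in an unknown local frame, if the link lengths are bounded below.

\begin{corollary}\label{cor:range}
Let $0<\epsilon<1$ and $\ell=4\pi\sigma$. Let the response be as in Lemma~\ref{lem:reg}(ii), and let the biases be as in Lemma~\ref{lem:het}(i) with $\Delta\ge C\sigma\sqrt{\log(2/\epsilon)}$. There is a number $D$, depending only on $\epsilon$, $d$ and $\lambda\rho/\sigma$, such that $\Ex\calL\le\epsilon m$ on every graph whenever $m\ge Dn$.
\end{corollary}

\emph{Proof.} Take $\delta=(\epsilon/144)^2/6$. For a large enough absolute constant $C$, we have $e^{-\Delta^2/(8\sigma^2)}\le\delta$. Take $\Gamma$ from Lemma~\ref{lem:reg}(ii) and $D=4\Gamma^2/\delta^2$. Then $\theta^2\le6\delta=(\epsilon/144)^2$. \qedp

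The biases in this example may all be positive. Their centers may even describe a consistent false deployment that accounts for most of the readings. The constant $D$ is large and has not been optimized.

\section{Limits of bias estimation}\label{sec:lower}

In this section $B=3\ell$, so that $K=12$, and unbiased readings are exact. The lower bounds apply also to randomized estimators that see all the readings before answering.

Let $U$ be the uniform distribution on $\{0,\ell/3,\dots,35\ell/3\}$, and let $U^0$ be the unit mass at zero. For $-1/35\le q\le1$, the measure $U_q=(1-q)U+qU^0$ is a probability distribution. Its characteristic function equals $q$ on $\Omega$. A reading with distribution $U_q$ can be produced in two ways, which we use independently across links.
\begin{enumerate}[(a)]
\item If $y_t=0$ and $q\ge0$, make the measurement unbiased with probability $q$. Otherwise make it biased and draw the reading from $U$. This contributes $0$ to the sum in \eqref{eq:het}.
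\item For any $y_t$ and $q$, make the measurement biased and draw the reading from $U_q$. This contributes $|q|$ to that sum.
\end{enumerate}
A link with reading zero is \emph{accepted} if the estimator returns $\hat y_t\in[-\ell,\ell]$, and \emph{flagged} otherwise. We use two facts repeatedly.
\begin{enumerate}[(F1)]
\item An accepted link with $y_t=B$ has a wrong estimate.
\item Given the response, the parameters $q$, all the readings and the output, a flagged link of type (a) is unbiased with probability $q/U_q(\{0\})\ge q$. It thus adds at least $q$ to the conditional expected loss.
\end{enumerate}

\subsection{Limits for all estimators}

We first show that an order of $\Gamma^2$ measurements per sensor is needed.

\begin{proposition}
Suppose that each sensor has at most $\Gamma^2$ neighbors and each link is measured once. Every estimator has $\Ex\calL\ge m/144$ on some instance with a $(\Gamma,0)$-regular response and $0$-heterogeneous biases.
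\end{proposition}

\emph{Proof.} Every response is $(\Gamma,0)$-regular, by the construction in Lemma~\ref{lem:reg}(ii) with one coordinate per node. Draw the $y_t$ independently and uniformly from $\{0,B\}$. Make each measurement unbiased with probability $1/2$, and otherwise draw its reading from $U$. An unbiased zero reading has probability $1/4$, and a zero reading with $y_t=B$ has probability $1/144$. Flagging incurs a loss in the first event and accepting incurs one in the second. The other readings are independent of both events. \qedp

A \emph{block instance} consists of the complete bipartite graph with $N$ observers (rows) and $N$ targets (columns), with each link measured once. Thus $n=2N$ and $m=N^2$. The response equals $B$ on a union of rectangles $R_l\times C_l$ and zero elsewhere, where the sets $R_l$ are disjoint and the sets $C_l$ are disjoint.

Such a response is $(3,0)$-regular. Indeed, with $e_l$ the coordinate vectors, take
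\[
u_i=\Big(1,\frac{e^{\ii\omega B}-1}{\sqrt2}\,e_l\Big),\qquad v_j=(1,\sqrt2\,e_l)
\]
for $i\in R_l$ and $j\in C_l$, and take $(1,0)$ in all other cases. Theorem~\ref{thm:main} therefore gives $\Ex\calL\le Cm(N^{-1/4}+\sqrt\delta)$.

\begin{theorem}\label{thm:stat}
Let $0\le\delta\le1$ and let $N$ be sufficiently large. On block instances with $\delta$-heterogeneous biases, the smallest worst-case expected loss lies between
\[
cm\big(N^{-1/3}+\sqrt\delta\big)\ \text{ and }\ Cm\big((\log N/N)^{1/3}+\sqrt\delta\big).
\]
\end{theorem}

\emph{Proof. (Upper bound)} The set $\calY$ of block responses has at most $(N+1)^{2N}$ elements. Put $\theta=(\log|\calY|/m)^{1/3}+\sqrt\delta$, which we may assume is less than $1$, and put $\eta=\theta^2/2$. We replace each filter by exponential weights over $\calY$, with a second-order analysis as in \cite{CMS}.

Give $y'\in\calY$ the weight $\exp(\eta\sum_{k<t}D_k(y'))$, where
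\[
D_t(y')=\re\big(\bar g_t(e^{\ii\omega y'_t}-r_t)\big)
\]
and $r_t$ is the weighted mean of $e^{\ii\omega y'_t}$. Define activity and $a_t$ as before. Set $g_t=-a_t$ if the filter is active and $g_t=e^{\ii\omega z_t}/(1-|r_t|)$ if it is silent.

Under the normalized weights, $D_t$ has mean zero, modulus at most $2/\theta$, and second moment at most $|g_t|^2(1-|r_t|^2)\le2/\theta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the total weight grows by a factor of at most $1+2\eta^2/\theta$ per step. The true response therefore satisfies
\[
\sum_tD_t(y)\le2\theta^{-2}\log|\calY|+\theta m\le3\theta m.
\]
The three cases in the proof of Theorem~\ref{thm:main} now give
\[
\Ex[D_t(y)\mid\calF_t]\ge\tfrac12s_t(\omega)-\theta-\tfrac2\theta|\phi_t(\omega)|\,\mathbf 1_{t\ \mathrm{biased}}.
\]
As $\delta\le\theta^2$, we obtain $\Ex\sum_ts_t\le12\theta m$, and Lemma~\ref{lem:decode} applies.

\emph{(Lower bound)} Take an integer $J$ with $2\le J\le N$ and put $q=1/J$. Select $J$ disjoint groups of $b=\lfloor N/J\rfloor$ columns. Each row independently picks a uniformly random group. Its links to that group have true value $B$ and are of type (b) with a parameter $q'$. All other links have true value zero and are of type (a) with parameter $q$. This is a block instance.

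Fix a row, and let $\Ex_g$ denote expectation given that it picks group $g$. Suppose that the corresponding distributions of the readings are pairwise within $1/72$ in total variation. Let $\alpha_h$ be the fraction of the links from this row to group $h$ that are accepted. By (F1) and (F2), the expected loss in the row, given $g$, is at least
\[
b\,\Ex_g\alpha_g+qb\sum_{h\ne g}\big(\tfrac1{36}-\Ex_g\alpha_h\big).
\]
We have $\Ex_g\alpha_h\le\Ex_h\alpha_h+1/72$. Let $\alpha$ be the average of $\Ex_h\alpha_h$ over $h$. Averaging over $g$ shows that the row has expected loss at least
\[
b\alpha+b(1-q)\big(\tfrac1{72}-\alpha\big)\ge b/144.
\]
Hence $\Ex\calL\ge m/(288J)$.

If $\sqrt\delta\ge N^{-1/3}$, take $q'=q$ and $J=\lceil2/\sqrt\delta\rceil$. The distributions coincide, and the sum in \eqref{eq:het} is at most $q^2m\le\delta m$. Otherwise take $q'=0$ and $J=\lceil72N^{1/3}\rceil$, so that this sum is zero. The $\chi^2$ divergence of $U_q$ from $U$ is $35q^2$, and two choices of $g$ differ on two groups. Pinsker's inequality bounds the total variation by $2(35q^2b/2)^{1/2}\le1/72$, as required. \qedp

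\subsection{Limits for polynomial-time estimators}\label{sec:hard}

The estimator in Theorem~\ref{thm:stat} takes exponential time. The next result shows that the gap between its exponent $1/3$ and the exponent $1/4$ of Theorem~\ref{thm:main} is computational.

\begin{theorem}\label{thm:comp}
Assume Hypothesis~\ref{hyp:pc} and fix $\gamma_0>0$. No randomized polynomial-time estimator satisfies $\Ex\calL\le mN^{-1/4-\gamma_0}$ for all large $N$ and all block instances with $N^{-3/4}$-heterogeneous biases.
\end{theorem}

\emph{Proof.} Suppose that such an estimator exists. Fix $0<\gamma<1/12$ with $4\gamma\le\gamma_0$. We build a test for a graph on $M$ nodes with clique density $p=M^{-1/2-\gamma}$. As usual in such reductions, real numbers are sampled to polynomially many bits.

Let $N$ be the largest power of two with $2N\le M$. Let $T$ be the power of two in $[p^{-1/2},2p^{-1/2})$, and put
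\[
\kappa=pT\asymp T^{-1}\asymp N^{-1/4-\gamma/2},\qquad L=\lfloor1/\kappa\rfloor.
\]

{\it Step 1. Two Gaussian matrices.} Take an off-diagonal $N\times N$ block of the adjacency matrix. Let $\xi$ and $\zeta$ indicate its clique rows and columns, with $\xi=\zeta=0$ if no clique is planted. Let $\varphi$ be the standard Gaussian density and $\mu=1/\log N$. Replace each one by a sample from $\varphi(x-\mu)$. Replace each zero by a sample from the density proportional to $\max\{0,2\varphi(x)-\varphi(x-\mu)\}$, obtained by rejection.

The negative part removed here lies in $x>(\log2)/\mu$ and has mass at most $e^{-c\log^2N}$. Thus, up to $o(1)$ in total variation, the result is $Y=\mu\xi\zeta^\top+W$ with $W$ standard Gaussian. We work with this exact distribution from now on.

Let $H$ be block diagonal, with $N/T$ copies of the $T\times T$ Sylvester--Hadamard matrix. Each copy has entries $\pm1$, with at least $T/2$ positive entries in every column, and $H/\sqrt T$ is orthogonal. With a new standard Gaussian matrix $W'$, form
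\[
Y^\pm=\frac{HYH^\top/T\pm W'}{\sqrt2}=\nu\,a^1(b^1)^\top+W^\pm,
\]
where $a^1=H\xi$, $b^1=H\zeta$ and $\nu=\mu/(\sqrt2T)$. The matrices $W^+$ and $W^-$ are standard Gaussian, independent of each other and of $(\xi,\zeta)$.

{\it Step 2. The readings and the test.} Put $(\xi^1,\zeta^1)=(\xi,\zeta)$. For $l=2,\dots,L$, draw vectors $\xi^l,\zeta^l$ with independent Bernoulli$(p)$ entries, and put $a^l=H\xi^l$, $b^l=H\zeta^l$. Add the matrices $\nu a^l(b^l)^\top$ to $Y^+$. This gives $\nu S+W^+$, where $S=\sum_{l=1}^La^l(b^l)^\top$.

Let $\varsigma_{ij}$ be the sign of the $(i,j)$ entry of $\nu S+W^+$. Let $\tau(s)$ be the expected sign of a Gaussian variable with mean $\nu s$ and unit variance. Draw the reading of link $(i,j)$ from $U_q$ with $q=(\tau(1)-\varsigma_{ij})/100$. Since $U_q$ is affine in $q$, the readings, given all the $\xi^l$ and $\zeta^l$, are independent with distributions $U_{q_{ij}}$, where
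\[
q_{ij}=\big(\tau(1)-\tau(S_{ij})\big)/100.
\]

Run the estimator and let $F$ be the set of flagged links. Call a row or column \emph{heavy} if it contains more than $R=N^{1-3\gamma}$ of them. Let $F'$ be the set of flagged links outside the heavy rows and columns. The test declares a clique if
\begin{equation}\label{eq:test}
\|F'\circ Y^-\|>\sqrt R\log N.
\end{equation}
With or without a clique, $F'$ is independent of $W^-$. By Lemma~\ref{lem:tropp}, $\|F'\circ W^-\|\le\sqrt R\log N$ with probability $1-o(1)$. This settles the case without a clique. We assume from now on that a clique is planted.

{\it Step 3. The readings form a block instance.} Let $R_l$ consist of the rows $i$ with two properties: $a^l_i=1$, and the vectors $\xi^1,\dots,\xi^L$ together have exactly one nonzero entry in the Hadamard block of $i$. Define $C_l$ in the same way for the columns. The sets $R_l$ are disjoint, and so are the sets $C_l$. On $R_l\times C_l$ we have $S_{ij}=1$ and hence $q_{ij}=0$.

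Give the links in these rectangles the true value $B$ and type (b). Give every other link the true value zero, with type (a) if $S_{ij}\le1$ and type (b) if $S_{ij}\ge2$. Only the links with $S_{ij}\ge2$ contribute to \eqref{eq:het}, each by at most $\nu S_{ij}$.

We have $|S_{ij}|\le X:=\sum_lX_lX_l'$, where the independent Binomial$(T,p)$ variables $X_l$ and $X'_l$ count the ones of $\xi^l$ and $\zeta^l$ in the blocks of $i$ and $j$. Then $\Ex X=L\kappa^2\le\kappa$ and
\[
\Ex X(X-1)\le L^2\kappa^4+L\big((\kappa+\kappa^2)^2-\kappa^2\big)\le4\kappa^2.
\]
The expected contribution of a link is thus at most $4\nu\kappa^2\le N^{-3/4}$. The assumed guarantee applies, and $\Ex\calL\le N^{7/4-4\gamma}=o(\kappa N^2)$.

{\it Step 4. The flagged links reveal the clique.} The links with $S_{ij}=0$ have type (a) with parameter $q_0=\tau(1)/100\asymp\kappa/\log N$. The expected number of other links is at most $\kappa N^2$. By (F2),
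\[
\Ex|F|\le\Ex\calL/q_0+\kappa N^2=o(N^{2-3\gamma}).
\]
Hence the expected number of heavy rows and columns is $o(N)$.

Except with probability at most $2Le^{-pN/3}$, every $\xi^l$ and $\zeta^l$ has at most $2pN$ ones. In that case
\begin{equation}\label{eq:sizes}
|R_l|\le|a^l|^2\le2\kappa N,\qquad|C_l|\le|b^l|^2\le2\kappa N.
\end{equation}
Let $Q_l$ be the set of links in $R_l\times C_l$ with reading zero. A link in $Q_l\setminus F'$ is accepted or lies in a heavy row or column. By (F1) and \eqref{eq:sizes},
\[
\sum_l\Ex|Q_l\setminus F'|=o(\kappa N^2).
\]
The pairs $(\xi^l,\zeta^l)$ are independent and identically distributed, and the readings depend on them only through $S$. All $L$ terms are therefore equal, so $\Ex|Q_1\setminus F'|=o(\kappa^2N^2)$.

Each Hadamard block independently contains exactly one nonzero entry of $\xi^1$, and none of the other $\xi^l$, with probability $\kappa(1-p)^{LT-1}\ge\kappa/e$. Such a block gives at least $T/2$ rows to $R_1$. Since $\kappa N/T=pN\to\infty$, we have $|R_1|,|C_1|\ge\kappa N/6$ with probability $1-o(1)$. Each link in $R_1\times C_1$ independently has reading zero with probability $1/36$. With Markov's inequality, it follows that $|Q_1\cap F'|\ge c\kappa^2N^2$ with probability $1-o(1)$.

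On these events, evaluating the bilinear form at $(a^1,b^1)$ gives
\begin{align*}
\nu\|F'\circ a^1(b^1)^\top\|&\ge\frac{\nu\sum_{(i,j)\in F'}(a^1_ib^1_j)^2}{|a^1|\,|b^1|}\\
&\ge\frac{\nu|Q_1\cap F'|}{2\kappa N}\ge\frac{cN^{1/2-\gamma}}{\log N}.
\end{align*}
For large $N$ this exceeds $2\sqrt R\log N$. Thus \eqref{eq:test} holds with probability $1-o(1)$, which contradicts Hypothesis~\ref{hyp:pc}. \qedp

\section{Conclusion}

We have shown that the benefit of heterogeneity found in \cite{Shi} does not depend on exact data, a linear model or a particular graph. With bounded regular responses, symmetric noise and sufficiently spread random biases, a constant number of measurements per sensor suffices to estimate or discard almost all biased measurements while keeping almost all unbiased ones. This holds whatever the fraction of biased measurements. Under the planted clique hypothesis, the exponent of the error bound is the best possible in polynomial time.

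Two questions remain. The first is to find graph conditions under which a known nonlinear response allows every bias to be estimated efficiently. The second is whether, for known responses such as ranges, the number of measurements per sensor can depend only logarithmically on the ratio of the sensing radius to the resolution.

\end{document}
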